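# MEMORY AUGMENTATION SEPARATES GRAPHS BY SIZE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks (GNNs) that aggregate unordered neighborhoods cannot tell a node from its image under a feature-preserving local isomorphism. The main theorem of *Memory-Augmented Design of Graph Neural Networks* states that one memory node and two layers remove this obstruction whenever the two graphs have different multisets of features. We give a short proof that uses no auxiliary lemma. The hypothesis forces one graph to be larger. After one layer, the memory of the larger graph holds a state that occurs nowhere in the smaller graph, and the second layer shows that state to every node. The argument applies to every backbone allowed by the original theorem. For GAT and GCN it becomes an explicit network of width one.

## 1 INTRODUCTION

Message passing networks such as GCN (Kipf & Welling, 2017) and GAT (Veličković et al., 2018) compute the state of a node from the states around it. This locality limits what they can express (Xu et al., 2019). For example, at no depth can they distinguish a node of a hexagon from a node of a triangle when all features are equal.

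The paper *Memory-Augmented Design of Graph Neural Networks*, cited below as [MAD], addresses this problem with memory nodes joined to the whole graph. Its main result, Theorem 2, says that two augmented layers separate locally indistinguishable graphs with different feature multisets. The proof there goes through a stronger claim, namely that memory makes aggregation injective on multisets, layer after layer. It also relies on countability of the hidden states, an encoding result of Xu et al. (2019), and universal approximation.

In this paper we show that none of these steps is needed. It is enough to follow one entry through each layer. Our contributions are the following:

- We prove the theorem for every admissible backbone and with the original memory initialization. The only property of the two graphs that the network uses is that their sizes differ.
- We write the separating GAT or GCN as a single formula. It also works for the symmetrically normalized GCN on arbitrary graphs, which the proof in [MAD] does not cover.

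Counting by means of a marked element is a known device, and Section 4 gives its sources.

## 2 LIMITS OF LOCALLY UNORDERED MESSAGE PASSING

Graphs are finite, nonempty, simple and undirected. A graph $G=(V,E)$ has $N=|V|$ nodes. Node $v$ has neighbor set $\mathcal N_v$ and a feature $X_v$ in a countable set $\mathcal X\subset\mathbb R^d$. We write $\{\!\{X\}\!\}$ for the multiset of all node features, and use primes for a second graph $G'$. A *locally unordered message passing* (LUMP) network starts from $h^{(0)}_v=X_v$ and computes

$$h_v^{(l+1)}=\mathsf{COMBINE}\Big(h_v^{(l)},\ \mathsf{AGG}\big(\{\!\{h_u^{(l)}:u\in\mathcal N_v\}\!\}\big)\Big).\tag{1}$$

**Definition 1.** $G$ is *locally indistinguishable* to $G'$ under $f:V\to V'$ if $f$ is onto and, for every $v\in V$, it satisfies $X'_{f(v)}=X_v$ and maps $\mathcal N_v$ bijectively to $\mathcal N'_{f(v)}$.

The obstruction is the following standard fact, which goes back to Angluin (1980). We include it for context only.

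**Theorem 1** ([MAD], Theorem 1). *If $G$ is locally indistinguishable to $G'$ under $f$, then every LUMP network gives $v$ and $f(v)$ the same state at every layer.*

## 3 THE AUGMENTED MODEL

### 3.1 MEMORY AUGMENTATION

**Augmentation** The graph $G^*$ is obtained from $G$ by adding a memory node $\omega$ adjacent to all of $V$. Let $\mathcal N[u]$ consist of $u$ and its neighbors in $G^*$. Thus every $\mathcal N[u]$ contains $\omega$, and $\mathcal N[\omega]$ contains all $N+1$ nodes. Ordinary nodes start from their features, and $\omega$ starts from a vector $\mathbf m$. As in [MAD], all nodes are updated by the backbone rule

$$h_u^{(l+1)}=\mathsf{AGG}_{\vartheta^{(l)}}\big(\{\!\{h_w^{(l)}:w\in\mathcal N[u]\}\!\}\big).\tag{2}$$

We call the multiset in (2) the *input* of $u$. The output of a two layer network is $h_v=\rho(h_v^{(2)})$ for a readout $\rho$. The same $\mathbf m$, parameters and readout are used on both graphs.

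**Definition 2.** The *share* of $z$ in a nonempty finite multiset $A$ is the multiplicity of $z$ divided by $|A|$. Two multisets are *distributionally equivalent* if every element has the same share in both.

The assumption on the backbone is that it can detect a difference in shares:

[$\mathbf C_1$] For every finite family of inputs there is a parameter $\vartheta$ such that any two members with the same value of $\mathsf{AGG}_\vartheta$ are distributionally equivalent.

[MAD] uses this condition for all multisets of bounded size over a countable set of features, memory vectors or hidden states. We need only the finite case above. The aggregator may also depend on the receiving node's own state, as in GAT. In that case $\mathbf C_1$ is understood to hold whatever the receiving states are, and the proof is unchanged.

**Theorem 2** ([MAD], Theorem 2). *Let $G$ be locally indistinguishable to $G'$ under $f$, with $\{\!\{X\}\!\}\ne\{\!\{X'\}\!\}$. For every backbone satisfying $\mathbf C_1$ and every $\mathbf m\in\mathbb R^d\setminus\mathcal X$, there is a two layer memory augmented network whose output is $1$ on all of $V$ and $0$ on all of $V'$. In particular, $h_v>0.5$ and $h'_{f(v)}\le0.5$ for every $v\in V$. The readout can be taken to be a ReLU multi-layer perceptron (MLP).*

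A vector $\mathbf m\notin\mathcal X$ exists because $\mathcal X$ is countable. This is the initialization chosen in [MAD], and it does not depend on the graphs. The proof, in appendix A.1, compares the share of $\mathbf m$ in the first layer and the share of the updated memory of $G$ in the second.

**Remark 1.** *One layer is not enough, since $v$ and $f(v)$ have the same feature and the same first layer input. The network must also depend on the pair of graphs. With constant features, the pair of cycles $(C_{12},C_6)$ requires outputs at most $0.5$ on $C_6$, while $(C_6,C_3)$ requires outputs above $0.5$ there.*

### 3.2 TWO CANONICAL BACKBONES: GAT AND GCN

Consider layers of the form $h_u^{(l+1)}=\sum_w P_{uw}\,\sigma^{(l)}(h_w^{(l)})$, with a node-wise map $\sigma^{(l)}$ as in [MAD] and Xu et al. (2019). Put $d_u=|\mathcal N[u]|$. Let $P_{uw}=0$ for $w\notin\mathcal N[u]$, and otherwise let

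$$P_{uw}=\frac1{d_u}\quad\text{(mean)}\qquad\text{or}\qquad P_{uw}=\frac1{\sqrt{d_ud_w}}\quad\text{(symmetric)}.$$

The first choice is the mean GCN, and also GAT with zero attention scores. These backbones satisfy $\mathbf C_1$, because the mean of one-hot codes is the vector of shares. The second choice is the normalization of Kipf & Welling (2017).

Take $\sigma^{(0)}$ to be the indicator of $\mathbf m$. It turns the initial states into the vector $e$ that is $1$ at $\omega$ and $0$ elsewhere.

**Proposition 1.** *Let $G,G'$ be any graphs with $N>N'$, and put $c=(N+1)^2(N'+1)$. For either choice of $P$, the two layer network*

$$h=c\,P\,\operatorname{ReLU}\!\Big(\frac{1}{N'+1}\mathbf 1-Pe\Big)\tag{3}$$

*has output at least $1$ at every node of $G$, and output $0$ at every node of $G'$.*

Here $P$ is the matrix of whichever augmented graph the network is run on.

**Example** Let $G$ be a hexagon and $G'$ a triangle, with mean aggregation. Then $Pe$ equals $1/4$ at every node of both augmented graphs, except at the memory of the hexagon, where it equals $1/7$. Only that node survives the ReLU. The output is $21/4$ on the hexagon and $0$ on the triangle.

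## 4 OTHER RELATED WORK

The statement of Theorem 2, condition $\mathbf C_1$, and the use of a memory vector outside $\mathcal X$ that occurs once in each input are all due to [MAD]. A node joined to the entire graph appears earlier in Gilmer et al. (2017). Xu et al. (2019) showed that mean aggregation captures distributions.

Averaging the indicator of one marked element gives the reciprocal of the number of elements. Weiss et al. (2021) and Kazemnejad et al. (2023) use this in transformers, with a beginning-of-sequence token as the mark. The closest work on graphs is Sälzer et al. (2026), who use a marked node to check polynomial counting constraints. Their networks have a separate global mean channel, whereas Theorem 2 concerns an arbitrary backbone satisfying $\mathbf C_1$.

Bamberger (2022) describes Weisfeiler–Leman equivalence in terms of covers and graph size. He also uses the observation that, under color refinement, a color absent from one graph gives its neighbors colors absent from that graph. Our read step is the same observation for shares. What we add is that these elementary ideas together prove the whole theorem, without the injectivity lemma.

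## 5 CONCLUSIONS

The separation theorem for memory augmented GNNs follows from comparing $1/(N+1)$ with $1/(N'+1)$. The first layer records the size of the graph in the memory, and the second passes it to the nodes. For the standard backbones, one scalar per node is enough.

## REFERENCES

[MAD] *Memory-Augmented Design of Graph Neural Networks.* Manuscript.

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

J. Bamberger. A topological characterisation of Weisfeiler-Leman equivalence classes. arXiv:2206.11876, 2022.

J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, and G. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.

A. Kazemnejad, I. Padhi, K. Natesan Ramamurthy, P. Das, and S. Reddy. The impact of positional encoding on length generalization in transformers. arXiv:2305.19466, 2023.

T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

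M. Sälzer, P. Bergsträßer, and A. W. Lin. The polynomial counting capabilities of message passing neural networks. arXiv:2605.10393, 2026.

P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò, and Y. Bengio. Graph attention networks. *ICLR*, 2018.

G. Weiss, Y. Goldberg, and E. Yahav. Thinking like transformers. arXiv:2106.06981, 2021.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A APPENDIX

### A.1 PROOF OF THEOREMS

*Proof of Theorem 1.* The states of $v$ and $f(v)$ agree at layer $0$. If they agree for all $v$ at layer $l$, the bijection $\mathcal N_v\to\mathcal N'_{f(v)}$ makes the arguments of (1) equal, so they agree at layer $l+1$. □

*Proof of Theorem 2.* The map $f$ is onto and preserves features. It is not a bijection, since the feature multisets differ. Hence $N>N'$.

Choose $\vartheta^{(0)}$ by $\mathbf C_1$ for the first layer inputs of $G^*$ and $G'^*$ together. Then choose $\vartheta^{(1)}$ in the same way for their second layer inputs.

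**Write.** Every first layer input contains $\mathbf m$ exactly once. Its share is therefore $1/(N+1)$ at the memory of $G^*$, and at least $1/(N'+1)>1/(N+1)$ at every node of $G'^*$. By $\mathbf C_1$, the new state $\mu$ of the memory of $G^*$ differs from every first layer state in $G'^*$.

**Read.** Every $\mathcal N[u]$ contains the memory, so $\mu$ has positive share in every second layer input of $G^*$. It has share zero in every second layer input of $G'^*$. By $\mathbf C_1$, the finite sets $S=\{h_v^{(2)}:v\in V\}$ and $S'=\{h_u'^{(2)}:u\in V'\}$ are disjoint.

Any readout equal to $1$ on $S$ and $0$ on $S'$ now works. If $\delta$ is the least $\ell_1$ distance between distinct points of $S\cup S'$, one such readout is

$$\rho(z)=\sum_{s\in S}\operatorname{ReLU}\big(1-\|z-s\|_1/\delta\big).\tag{4}$$

This is a ReLU MLP, since $|t|=\operatorname{ReLU}(t)+\operatorname{ReLU}(-t)$. □

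Formula (4) computes an indicator exactly on any finite set of states. So the one-hot codes and the map $\sigma^{(0)}$ of Section 3.2 can also be taken to be ReLU MLPs.

*Proof of Proposition 1.* In an augmented graph with $k$ nodes, $d_u\le k=d_\omega$. Hence $(Pe)_u=P_{u\omega}\ge1/k$, with equality at $u=\omega$. On $G'^*$ we have $k=N'+1$, so the ReLU in (3) vanishes everywhere. On $G^*$ we have $k=N+1$. All terms in the sum defining $h_v$ are nonnegative, and the term from $\omega$ alone gives

$$h_v\ \ge\ \frac{c}{N+1}\Big(\frac1{N'+1}-\frac1{N+1}\Big)=N-N'\ \ge\ 1.\qquad\square$$

### A.2 COMPARISON WITH THE ORIGINAL PROOF

**Injectivity** Lemma 1 of [MAD] obtains injectivity in the first layer because the memory state differs from all ordinary states, and then repeats the argument for later layers. The repetition needs further justification, because that property can fail after one layer. An augmented triangle is $K_4$, so under (2) all four of its nodes receive the same state. Our proof allows $\mu$ to coincide with other states in $G^*$. It requires only that $\mu$ be absent from $G'^*$.

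**Readout** The original proof passes to a readout from the inequalities $h_v^{(2)}\ne h_{f(v)}'^{(2)}$. A readout shared by all nodes needs $h_v^{(2)}\ne h_u'^{(2)}$ for every $v\in V$ and every $u\in V'$. The read step gives this directly, and (4) then replaces the approximation argument with an exact formula.
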